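# Assemblies of Hebbian networks: *more is undecidable*

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low load, a Hopfield network in equilibrium retrieves at most one pattern at a time. We determine which phase diagrams become possible when finitely many such networks store the same patterns and interact through pairwise Hebbian and anti-Hebbian couplings. If the matrix of couplings between networks is positive semidefinite, a single pattern always minimizes the free energy. Without this restriction, the region in which mixtures of patterns take over can be *any* open subset of the parameter space. A fixed number of networks suffices, with couplings that are polynomials of degree four in the parameters. For explicit coefficients, the regions that occur are exactly those that a computer program can list as a union of balls. In particular, there is a classical mean-field model, at positive temperature and in zero field, whose critical coupling is an uncomputable number, and there is one whose phase at a rational coupling is undecidable. The assembly achieves this by using the sizes of its spurious mixtures as the unknowns of a Diophantine equation.

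## 1 Introduction

Anderson's *more is different* [1] holds that knowing the laws obeyed by the parts does not enable one to reconstruct the behavior of the whole. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [2] tested this principle by taking entire Hopfield networks [3] as the parts. Using replica-symmetric calculations and simulations, they found that networks with repulsive Hebbian couplings can split a mixture of patterns into its components; see [4, 5] for later developments. Behind this example lies a broader question, raised at the start of [2]. Which collective phenomena appear in a network of Hopfield networks, and can they be predicted from its constituents?

We answer this question for the equilibrium phase diagram at low load. For one network that diagram is simple. The equilibrium states involve at most one pattern, and mixtures are at best metastable [6, 7, 8]. For an assembly, we prove that the parameter region in which mixtures become the equilibrium states is subject to no constraint other than being open. Its complement can be a Cantor set or the Mandelbrot set. Its boundary can be a single point that no algorithm can approximate. The interactions throughout are the pairwise ones of [2], and the number of networks is fixed once the number of parameters is.

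The mechanism relies on spurious states. A symmetric mixture of $n$ patterns represents the integer $n$. We show that a finite assembly can test whether a mixture is symmetric, read its size, and evaluate a polynomial on several such sizes. Its free energy drops below the single-pattern value exactly when the polynomial can be made positive.

Undecidability is known for lattice models. It concerns ground states of classical Ising lattices [9], and spectral gaps and phase diagrams of quantum spin systems [10, 11], including size-driven transitions [12] and a transition at Chaitin's constant [13]. Those constructions lay out a computation in space and concern zero temperature. Analog recurrent networks can instead run a computation in time [14]. Our model has no geometry, is in thermal equilibrium, and is solved by a variational formula. To our knowledge, no mean-field model was known to have an undecidable phase diagram.

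The idea of extracting integers from the equality cases of a polynomial inequality, and then invoking Hilbert's tenth problem, comes from Hatami and Norine [15]. Sec. 4.1 adapts its version for power sums [16, 17]. The main new step is to realize such inequalities using only pairwise couplings and the entropy of binary neurons, with control of the whole landscape that is uniform in the number of patterns.

Sec. 2 introduces the model and Sec. 3 describes its equilibrium. Sec. 4 states and proves the main results, and Sec. 5 discusses their scope. Three technical proofs are given in Apps. A–C.

## 2 Definitions

An *assembly* consists of $L$ Hopfield networks, called layers, with configurations $\boldsymbol\sigma^a\in\{-1,+1\}^N$. All layers store the same patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K\in\{-1,+1\}^N$, whose entries are independent uniform signs. Given a real symmetric $L\times L$ matrix $g$, the Mattis magnetizations and the cost function are

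$$
m^a_\mu=\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i^a,\qquad 
\mathcal H(\boldsymbol\sigma)=-\frac N2\sum_{\mu=1}^K\sum_{a,b=1}^L g_{ab}\,m^a_\mu m^b_\mu . \tag{1}
$$

The Gibbs measure is $e^{-\mathcal H}/Z_N$. This is the general model of [2], in zero field, with the inverse temperature absorbed into $g$. We work at *low load*: as $N\to\infty$, either $K$ is fixed, or $K\to\infty$ with $K/N\to0$.

Our order parameter is

$$
\operatorname{mix}(m)=\min_\mu\Big(\sum_a\sum_{\nu\ne\mu}(m^a_\nu)^2\Big)^{1/2}.
$$

It vanishes precisely on the *Mattis states*, in which the whole assembly is correlated with at most one pattern.

A *family* is a symmetric matrix $g(\lambda)$ whose entries are polynomials in the control parameters $\lambda\in[0,1]^k$. It is *explicit* if its coefficients lie in the ring generated by the rationals and the logarithms of positive rationals. A subset of $[0,1]^k$ is *effectively open* if it is the intersection of the cube with a union of open balls, with rational centers and radii, that a program can enumerate.

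## 3 Stationary state description

Let $\xi=(\xi^1,\dots,\xi^K)$ be uniform on $\{-1,+1\}^K$. It represents the pattern entries at a typical site. We write $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding expectation, inner product and $L^2$ norm. Let

$$\Pi f=\sum_\mu\langle f,\xi^\mu\rangle\,\xi^\mu ,$$

and identify $\Pi f$ with its vector of coefficients.

A *trial state* is a collection of functions $f_a:\{-1,+1\}^K\to[-1,1]$, giving the mean activity of each layer at each type of site. Its free energy is

$$
F(f)=\sum_a\mathbb E\,s(f_a)-\frac12\sum_{a,b}g_{ab}\langle\Pi f_a,\Pi f_b\rangle, \tag{2}
$$

where $s(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$. Note that $s'=\operatorname{artanh}$ and $s''\ge1$. The minimum $\mathcal F_K$ of $F$ is non-increasing in $K$ and bounded below. We denote its limit by $\mathcal F_\infty$.

**Proposition 1.** *At low load, let $\mathcal F=\mathcal F_K$ if $K$ is fixed and $\mathcal F=\mathcal F_\infty$ otherwise. Then $N^{-1}\log Z_N\to L\log2-\mathcal F$ in probability. Moreover, for every $\eta>0$, with probability tending to one over the patterns and the Gibbs sample, there is a trial state with*
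$$F(f)\le\mathcal F+\eta\qquad\text{and}\qquad\sum_a|m^a-\Pi f_a|\le\eta .$$

The proof uses standard arguments and is given in App. A.

We say that $g$ is in the *mixed phase* if $\mathcal F_\infty<\mathcal F_1$, and in the *pure phase* otherwise. To justify the name, replace $f_a$ by $\mathbb E[f_a\mid\xi^\mu]$, with $\mu$ the index attaining the minimum in $\operatorname{mix}(\Pi f)$. Jensen's inequality gives

$$
F(f)\ge\mathcal F_1-\tfrac12\|g\|_{\rm op}\operatorname{mix}(\Pi f)^2. \tag{3}
$$

By Proposition 1, $\operatorname{mix}(m)$ therefore stays bounded away from zero in the mixed phase when $K\to\infty$.

**Proposition 2.** *If $g$ is positive semidefinite, it is in the pure phase.*

*Proof.* We have $\sum g_{ab}\langle f_a-\Pi f_a,f_b-\Pi f_b\rangle\ge0$. Hence $F(f)\ge\mathbb E\,\phi(f)$, where $\phi(y)=\sum_as(y_a)-\frac12y\cdot gy$. If $y^*$ minimizes $\phi$, the state $f=y^*\xi^1$ attains the value $\phi(y^*)$. ∎

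This covers a single network at every temperature, and also the positive definite couplings on which [2] concentrates. A mixed phase in zero field thus requires repulsion strong enough to make $g$ indefinite.

It takes many patterns to make that phase complicated. For fixed $K$, the set $\{\lambda:\mathcal F_K<\mathcal F_1\}$ is definable in the real exponential field, so it has finitely many connected components [18].

## 4 Programming spurious states

Our main result classifies the phase diagrams of assemblies.

**Theorem 1.** *For every $k\ge1$ there is an $L$ with the following properties. A set $\mathcal O\subseteq[0,1]^k$ is*

*(a) the mixed phase of a family with $L$ layers if and only if it is open in $[0,1]^k$;*

*(b) the mixed phase of an explicit family with $L$ layers if and only if it is effectively open.*

*In both cases the family can be chosen of degree at most four and with the following behavior when $K\to\infty$ and $K/N\to0$. The order parameter $\operatorname{mix}(m)$ tends to zero in probability at every $\lambda\notin\mathcal O$, and stays bounded away from zero in probability at every $\lambda\in\mathcal O$.*

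**Corollary 1.** *(a) There is an explicit one-parameter family that is mixed for $\lambda<\lambda_c$ and pure for $\lambda\ge\lambda_c$, where $\lambda_c$ is Chaitin's uncomputable constant.*

*(b) There is an explicit one-parameter family such that $g(1/j)$ is mixed if and only if the $j$-th Turing machine halts. Hence no algorithm decides its phase.*

*(c) In the family of (b), the least $K$ with $\mathcal F_K<\mathcal F_1$, when it exists, is not bounded by any computable function of $j$.*

Both statements follow from the next theorem, which says that an assembly storing $K$ patterns searches through the integers up to about $K$.

**Theorem 2.** *Let $\Theta(\lambda,n)$ be a polynomial with integer coefficients in $\lambda\in\mathbb R^k$ and $n\in\mathbb R^r$, where $r\ge1$. There are an explicit family $g(\lambda)$ of degree at most four and constants $c,D>0$ such that, for all $\lambda\in[0,1]^k$ and $K\ge1$:*

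*(i) if $\Theta(\lambda,n)\le0$ for all $n\in\{1,\dots,K-1\}^r$, then $F(f)\ge\mathcal F_1+c\operatorname{mix}(\Pi f)^D$ for every trial state;*

*(ii) if $\Theta(\lambda,n)>0$ for some $n\in\{1,\dots,K-2\}^r$, then $\mathcal F_K<\mathcal F_1$.*

We refer to these two hypotheses as *case (i)* and *case (ii)*. Sec. 4.1 turns $\Theta$ into polynomial equations for magnetizations. Secs. 4.2 and 4.3 implement them in an assembly with an external field along one pattern, and Sec. 4.4 removes the field. Constants $c,C>0$ may change from line to line and depend on $\Theta$. They never depend on $K$ or $\lambda$.

### 4.1 Counting with mixtures

Single out the pattern $e=\xi^1$. Multiplication by $e$ maps the span of the patterns onto

$$
V=\operatorname{span}\{1,\zeta^2,\dots,\zeta^K\},\qquad\zeta^\mu=\xi^1\xi^\mu,
$$

and the $\zeta^\mu$ are independent uniform signs. Let $P$ be the orthogonal projection onto $V$, so that $e\,\Pi f=P(ef)$. We write $u\in V$ as $u_0+\vec u$, with $u_0$ constant and $\vec u$ of mean zero. Functions on Euclidean space are applied pointwise to tuples of elements of $V$.

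For such a tuple $v$ and any fixed $D\ge2$, the Khintchine and Paley–Zygmund inequalities give, uniformly in $K$,

$$
\mathbb E|v|^D\le C\|v\|^D,\qquad
\mathbb E\min(|v|^2,|v|^D)\ge c\min(\|v\|^2,\|v\|^D). \tag{4}
$$

**Lemma 1.** *There are an integer $\alpha\ge1$ and a polynomial map $q:\mathbb R^I\to\mathbb R^J$ of the form $q(z)=B(\lambda)z+\tilde q(z)$, with the following properties. The coefficients are rational, $B$ is affine in $\lambda$, and $\tilde q$ is independent of $\lambda$ and has only terms of degree two and three. There are two distinguished coordinates, $z_{\rm out}$ and $z_{\rm free}$, and the second does not appear in $q$. Moreover:*

*In case (i), $\mathbb E\,z_{\rm out}^5\le C\|Pq(z)\|^2$ for all $z\in V^I$ with $\|z\|\le1$.*

*In case (ii), there is a polynomial curve $z(\rho)\in V^I$ with $z(0)=0$ and $Pq(z(\rho))=0$, along which $z_{\rm out}$ is the constant function $\theta\rho^\alpha$, with $\theta>0$.*

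*Proof.* *Step 1: the available operations.* The product

$$u\circ w:=P(uw)=\langle u,w\rangle+u_0\vec w+w_0\vec u$$

is commutative and has unit $1$. Starting from inputs $w_0,\dots,w_r\in V$, form

$$
X_j=(w_0\circ w_0)\circ w_j-w_0\circ(w_0\circ w_j)=|\vec w_0|^2\,\vec w_j-(\vec w_0\cdot\vec w_j)\,\vec w_0,\qquad j=1,\dots,r .
$$

The constant parts drop out because an associator vanishes when one of its arguments is $1$. Thus each $X_j$ has mean zero.

For $X=\sum_{\mu\ge2} X_\mu\zeta^\mu$, put $X^{[3]}=\sum_\mu X_\mu^3\zeta^\mu$ and $p_l=\sum_\mu X_\mu^l$. Expanding the products gives

$$
X^{[3]}=\tfrac32(X\circ X)\circ X-\tfrac12P(X^3),\qquad 
p_2=X\circ X,\quad p_4=X\circ X^{[3]},\quad p_6=X^{[3]}\circ X^{[3]} .
$$

On constants, $\circ$ is ordinary multiplication. So every polynomial without constant term in the power sums $p_2,p_4,p_6$ of the $X_j$ can be computed by linear operations and projected products.

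*Step 2: reading an integer.* For $X\ne0$ set

$$\bar n=p_2^2/p_4\ge1,\qquad \Delta=p_2p_6-p_4^2,\qquad\pi_\mu=X_\mu^2/p_2 .$$

Then $\sum\pi_\mu=1$, $\sum\pi_\mu^2=1/\bar n$, and $\sum\pi_\mu(\pi_\mu-1/\bar n)^2=\Delta/p_2^4$.

Let $n'$ be the number of indices with $\pi_\mu\ge1/(2\bar n)$. It satisfies $1\le n'\le\min(2\bar n,K-1)$. For these indices $1\le2\bar n\pi_\mu$, and for the others $1\le2\bar n|\pi_\mu-1/\bar n|$. Hence

$$
\Big|1-\frac{n'}{\bar n}\Big|\le\sum_{\pi_\mu<1/(2\bar n)}\pi_\mu+\sum_{\pi_\mu\ge1/(2\bar n)}\Big|\pi_\mu-\frac1{\bar n}\Big|
\le2\bar n\sum_\mu\pi_\mu\Big|\pi_\mu-\frac1{\bar n}\Big| .
$$

By the Cauchy–Schwarz inequality,

$$
|\bar n-n'|\le2\sqrt\Delta\;p_2^2/p_4^2. \tag{5}
$$

*Step 3: the test.* Let $M-2$ be the degree of $\Theta$ in $n$. With $\bar n_j$ and $\Delta_j$ computed from $X_j$, define

$$
T=\Theta(\lambda,\bar n_1,\dots,\bar n_r)\prod_{j}p_4(X_j)^M .
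$$

This is a polynomial in $\lambda$ and the power sums. It vanishes if some $X_j=0$, and it is homogeneous of degree $\alpha=12rM$ in the inputs.

Suppose that we are in case (i), that the inputs have norm at most one, and that no $X_j$ vanishes. Then $p_2(X_j),p_4(X_j)\le1$ and $\bar n_j\le1/p_4(X_j)$. Since $\Theta(\lambda,n')\le0$, the mean value theorem gives

$$\Theta(\lambda,\bar n)\le C\prod_j\bar n_j^{M-2}\sum_j|\bar n_j-n_j'| .$$

Together with (5), this yields

$$
T\le C\sum_j\sqrt{\Delta_j}. \tag{6}
$$

The same bound is trivial if some $X_j=0$.

*Step 4: the equations.* Compute $T$ and the $\Delta_j$ from the inputs by a finite sequence of gates. Each gate outputs $P(\text{expression})$. The expression is a rational linear combination of earlier values, or some $\lambda_l$ times an earlier value, or a product of two or three earlier values.

The coordinates of $z$ are the inputs, one variable for each gate, and an unused variable $z_{\rm free}$. The variable of the gate computing $T$ is $z_{\rm out}$. The components of $q$ are the differences "gate variable minus expression", together with the gate variables for $\Delta_1,\dots,\Delta_r$.

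Assume case (i), let $\|z\|\le1$, and put $\mathsf e=\|Pq(z)\|\le C$. By (4), the gates are Lipschitz on bounded sets, uniformly in $K$. By induction, each gate variable is within $C\mathsf e$ of the exact value computed from the inputs. Hence $\Delta_j\le C\mathsf e$, and (6) gives $T\le C\sqrt{\mathsf e}$. Using (4) for the $L^5$ norm of $z_{\rm out}-T$, we get

$$
\mathbb E\,z_{\rm out}^5\le\mathbb E\big(T_++|z_{\rm out}-T|\big)^5\le C(\sqrt{\mathsf e}+\mathsf e)^5\le C\mathsf e^2 .
$$

In case (ii), take $w_0=\rho\zeta^K$ and $w_j=\rho(\zeta^2+\dots+\zeta^{n_j+1})$. Give every gate variable its exact value and set $z_{\rm free}=0$. Then $X_j=\rho^2w_j$, $\Delta_j=0$ and $\bar n_j=n_j$. Therefore $T=\rho^\alpha\,\Theta(\lambda,n)\prod_jn_j^M$. ∎

### 4.2 Writing the equations into the couplings

The only nonlinearity at our disposal is the response of a binary neuron. For a neuron of mean $\tau\in(-1,1)$, the centered log-moment generating function is

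$$
\Lambda_\tau(y)=\log(\cosh y+\tau\sinh y)-\tau y .
$$

It satisfies $0\le\Lambda_\tau''\le1$, $\Lambda_\tau''(0)=1-\tau^2$ and $0\le\Lambda_\tau(y)\le\min(y^2/2,2|y|)$.

Each layer will contribute one such function, so only positive integer combinations are available. The next lemma shows that a positive combination can imitate a Gaussian to any order, with an error of one sign on the whole line. Fix an even $D>5\alpha$, and put $\psi(\tau)=(1-\tau^2)\operatorname{artanh}\tau-\tau$.

**Lemma 2.** *There is a finite set $\mathcal T\subset\mathbb Q\cap(-1,1)$ with the following properties.*

*(a) For suitable positive rationals $\nu_\tau$, the function $R(y)=\frac12y^2-\sum_{\tau\in\mathcal T}\nu_\tau\Lambda_\tau(y)$ satisfies*
$$c\min(y^2,y^D)\le R(y)\le Cy^D\qquad\text{for all }y\in\mathbb R .$$

*(b) For $2\le j<D$, some rational combination of the $\Lambda_\tau$, $\tau\in\mathcal T$, equals $y^j+O(y^D)$.*

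*(c) There are rationals $\gamma_\tau$ with $\sum_\tau\gamma_\tau\Lambda_\tau(y)=O(y^D)$ and $\sum_\tau\gamma_\tau\psi(\tau)\ne0$.*

The proof is in App. B.

Let $v=(z,x)\in\mathbb R^I\times\mathbb R^J$, and let $\ell$ range over the nonzero points of $\{-5,\dots,5\}^{I+J}$. By symmetry, $\varpi\sum_\ell\ell\ell^\top=\mathrm{Id}$ for a rational $\varpi>0$. The function $\mathcal R(v)=\varpi\sum_\ell R(\ell\cdot v)$ then satisfies

$$
c\min(|v|^2,|v|^D)\le\mathcal R(v)\le C|v|^D. \tag{7}
$$

For $j\le5$, the powers $(\ell\cdot v)^j$ span the forms of degree $j$, because a polynomial of degree at most five that vanishes on the grid is zero. By Lemma 2(b) and (c), there are rational combinations $\Sigma_1,\Sigma_2,\Sigma_3$ of the functions $\Lambda_\tau(\ell\cdot v)$ such that

$$
\Sigma_1=x\cdot\tilde q(z)+O(|v|^D),\qquad\Sigma_2=z_{\rm out}^5+O(|v|^D),\qquad\Sigma_3=\sum_\tau\gamma_\tau\Lambda_\tau(z_{\rm free})=O(|v|^D).
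$$

These error bounds hold for all $v$, since $|\Sigma_i|\le C|v|^2$.

Take a small rational $\epsilon>0$ and $\epsilon'\in\{0,\epsilon\}$, and define

$$
U(v)=\tfrac12|v|^2-\mathcal R(v)-\epsilon\Sigma_1+\epsilon^3\Sigma_2-\epsilon'\Sigma_3 .
$$

The first two terms add up to $\varpi\sum_{\ell,\tau}\nu_\tau\Lambda_\tau(\ell\cdot v)$. So for small $\epsilon$, every function $\Lambda_\tau(\ell\cdot v)$ has a positive rational coefficient in $U$. Clearing denominators and repeating terms, we can write

$$
U(v)=\frac1A\sum_{a=1}^{L'}\Lambda_{\tau_a}(\ell_a\cdot v),\qquad\frac1A\sum_a(1-\tau_a^2)\ell_a\ell_a^\top=\mathrm{Id}, \tag{8}
$$

with $A$ a positive integer. The second identity says that $\nabla^2U(0)=\mathrm{Id}$. By Lemma 2(c), one of the two values of $\epsilon'$ gives

$$
\chi:=\sum_a\ell_{a,{\rm free}}\,\psi(\tau_a)\ne0, \tag{9}
$$

and we choose that value. None of these objects depends on $\lambda$.

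The parameters enter through the indefinite quadratic form

$$
Q(v)=\tfrac12|z+\epsilon B(\lambda)^\top x|^2-\tfrac12|x|^2=\tfrac12\,v\cdot\mathbf Qv .
$$

Its inverse is given by $Y\cdot\mathbf Q^{-1}Y=|Y_z|^2-|Y_x-\epsilon BY_z|^2$, which is quadratic in $\lambda$. We take one layer for each term of (8), with couplings and external fields

$$
\hat g_{ab}=\frac1A\,\ell_a\cdot\mathbf Q^{-1}\ell_b,\qquad H_a=\operatorname{artanh}\tau_a-\sum_b\hat g_{ab}\tau_b . \tag{10}
$$

The fields point along the pattern $e$. After multiplying the trial state by $e$, the free energy of this assembly is

$$
G(f)=\sum_a\mathbb E\,s(f_a)-\frac12\sum_{a,b}\hat g_{ab}\langle Pf_a,Pf_b\rangle-\sum_aH_a\,\mathbb Ef_a .
$$

The constant functions $f_a=\tau_a$ represent a Mattis state, which we denote by $\tau$.

### 4.3 Stability analysis of the Mattis state

**Lemma 3.** *If $\epsilon$ is small enough, independently of $K$ and $\lambda$, the following hold.*

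*In case (i), $G(f)-G(\tau)\ge c\sum_a\|f_a-\tau_a\|^D$ for all $f$.*

*In case (ii), there is an $f$ with $G(f)<G(\tau)$ and $\sum_aH_a(Pf_a-\tau_a)=0$.*

*Proof.* *Step 1: an identity.* Let $S(y|\tau)=s(y)-s(\tau)-s'(\tau)(y-\tau)$. This is the relative entropy between spins of means $y$ and $\tau$, and it is at least $\frac12(y-\tau)^2$. Put

$$Y=\frac1A\sum_a\ell_a(Pf_a-\tau_a),\qquad v^*=(z^*,x^*)=\mathbf Q^{-1}Y .$$

The choice (10) gives

$$
G(f)-G(\tau)=\sum_a\mathbb E\,S(f_a|\tau_a)-\frac A2\langle Y,\mathbf Q^{-1}Y\rangle .
$$

For any $v\in V^{I+J}$, define $f_a^v=\tau_a+\Lambda'_{\tau_a}(\ell_a\cdot v)$. Exponential tilting of a spin gives

$$S(f_a|\tau_a)=S(f_a|f_a^v)+(f_a-\tau_a)\,\ell_a\cdot v-\Lambda_{\tau_a}(\ell_a\cdot v).$$

Sum over $a$, complete the square, and set $W=Q-U$. For all $f$ and $v$ we obtain

$$
G(f)-G(\tau)=A\,\mathbb E\,W(v)-A\,\mathbb E\,Q(v-v^*)+\sum_a\mathbb E\,S(f_a|f^v_a). \tag{11}
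$$

By construction,

$$
W(v)=\epsilon\,x\cdot q(z)-|x|^2+\frac{\epsilon^2}2|B^\top x|^2-\epsilon^3z_{\rm out}^5+\mathcal R(v)+\mathcal E(v), \tag{12}
$$

where $\mathcal E$ is analytic and $|\mathcal E(v)|\le C\epsilon|v|^D$ for all $v$. We also have $W(z,0)\ge\mathcal R(z,0)-C\epsilon|z|^2$. The constants in these two bounds do not depend on $\epsilon$.

*Step 2: case (i).* We apply (11) with $z=z^*$. Then $Q(v-v^*)\le0$ for every choice of $x$, provided $\epsilon\|B\|_{\rm op}\le1$.

If $\|z\|\le1$, choose $x=\frac\epsilon2Pq(z)$, so that $\|x\|\le\|z\|$ for small $\epsilon$. By (4), (7), (12) and Lemma 1,

$$
\mathbb E\,W(v)\ge\Big(\frac{\epsilon^2}4-C\epsilon^3\Big)\|Pq(z)\|^2+(c-C\epsilon)\|z\|^D .
$$

If $\|z\|>1$, choose $x=0$. Then $\mathbb E\,W(v)\ge(c-C\epsilon)\|z\|^2$.

Now fix $\epsilon$ small enough. In both situations,

$$
G(f)-G(\tau)\ge c\min(\|z\|^2,\|z\|^D)+\frac12\sum_a\|f_a-f^v_a\|^2 .
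$$

Since $\|f_a^v-\tau_a\|\le C\|z\|$ and $\|f_a-\tau_a\|\le2$, the claim follows from the triangle inequality.

*Step 3: case (ii).* Here $K$ and $\lambda$ are fixed, so $V$ is finite-dimensional, and implicit constants may depend on them. Take $v=(z,0)$ and $f=f^v$. All coordinates of $z$ except $z_{\rm free}$ are given by the curve $z(\rho)$ of Lemma 1.

We choose $z_{\rm free}\in V$ to solve $\sum_aH_a(Pf_a^v-\tau_a)=0$. At $v=0$, the derivative of the left-hand side with respect to $z_{\rm free}$ is multiplication by

$$
\sum_aH_a(1-\tau_a^2)\ell_{a,{\rm free}}=\sum_a\ell_{a,{\rm free}}(1-\tau_a^2)\operatorname{artanh}\tau_a-\sum_b\ell_{b,{\rm free}}\,\tau_b=\chi .
$$

Here we used (8), (10), and the fact that $\mathbf Q$ fixes the unit vector of the coordinate $z_{\rm free}$. By (9) and the implicit function theorem, there is a solution $z_{\rm free}=O(\rho)$. We still have $Pq(z)=0$, because $q$ does not involve $z_{\rm free}$.

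For this $f$, the last sum in (11) vanishes. Moreover $Y=P\nabla U(v)$, so $v-v^*=\mathbf Q^{-1}P\nabla W(v)$. From (12),

$$
\mathbb E\,W(v)=-\epsilon^3\theta^5\rho^{5\alpha}+O(\rho^D),\qquad P\nabla W(v)=O(\rho^{4\alpha}).
$$

Therefore

$$G(f)-G(\tau)=-A\epsilon^3\theta^5\rho^{5\alpha}+O(\rho^D+\rho^{8\alpha}),$$

which is negative for small $\rho>0$. ∎

### 4.4 Removing the external field

We now let one more layer choose the pattern $e$ spontaneously. For $m_*\in(0,1)$, set $\beta_0=\operatorname{artanh}(m_*)/m_*$. Let

$$F_0(f_0)=\mathbb E\,s(f_0)-\frac{\beta_0}2\|\Pi f_0\|^2$$

be the free energy of a Hopfield network at inverse temperature $\beta_0$.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, for $m_*$ close enough to $1$ and all $K$ and $f_0$,*

$$
F_0(f_0)\ge F_0(m_*\xi^1)+c_0\beta_0\min_{e\in\{\pm\xi^\mu\}}\|\Pi f_0/m_*-e\|^2 .
$$

The proof is in App. C.

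*Proof of Theorem 2.* Let $\kappa=\sum_aH_a\tau_a$. Choose a rational $m_*$ so close to $1$ that Lemma 4 applies and $c_0\beta_0\ge1+\frac12|1+\kappa|$ for all $\lambda\in[0,1]^k$. The final assembly has layers $0,1,\dots,L'$, no external field, and couplings

$$
g_{00}=\beta_0-\frac{\kappa+\kappa^2}{m_*^2},\qquad g_{0a}=\frac{(1+\kappa)H_a}{m_*},\qquad g_{ab}=\hat g_{ab}-H_aH_b\qquad(a,b\ge1).
$$

This is an explicit family of degree at most four.

Write $u=\Pi f_0/m_*$ and $h=\sum_{a\ge1}H_a\Pi f_a$. Let $\hat F$ be the functional (2) for the matrix $\hat g$. Then

$$
F(f_0,f)=F_0(f_0)+\hat F(f)-\langle u,h\rangle+\frac\kappa2\|u\|^2+\frac12\|h-\kappa u\|^2 .
$$

Let $e$ be a signed pattern nearest to $u$. By the symmetry of $F$ under signed permutations of the patterns, we may assume $e=\xi^1$. Put $\delta=u-e$. Since $\hat F(f)-\langle e,h\rangle=G(ef)$, completing the square gives

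$$
F(f_0,f)=F_0(f_0)+G(ef)+\frac\kappa2+\frac12\|h-\kappa u-\delta\|^2-\frac{1+\kappa}2\|\delta\|^2. \tag{13}
$$

The Mattis state $f_0=m_*e$, $f_a=\tau_ae$ has $\delta=0$ and $h=\kappa e$. Its free energy is $F_*=F_0(m_*e)+G(\tau)+\kappa/2$.

In case (i), Lemmas 3 and 4 turn (13) into

$$
F(f_0,f)\ge F_*+\|\delta\|^2+c\sum_{a\ge1}\|f_a-\tau_ae\|^D .
$$

Case (i) holds vacuously for $K=1$, so $F_*=\mathcal F_1$ for every $\lambda$. The squared order parameter is at most $\|\delta\|^2+\sum_{a\ge1}\|f_a-\tau_ae\|^2$, and all these terms are bounded. This proves (i).

In case (ii), take $f_0=m_*e$, and let $ef$ be the state provided by Lemma 3. Then $\delta=0$ and $h=\kappa e$. So (13) gives $F=F_*+G(ef)-G(\tau)<\mathcal F_1$. ∎

Case (i) was used only through the inequality $\Theta(\lambda,n')\le0$ in Lemma 1. So every trial state with $F<\mathcal F_1$ carries a solution: the mixture sizes $n'$ read from its magnetizations satisfy $\Theta(\lambda,n')>0$.

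### 4.5 From equations to phase diagrams

We use the Davis–Putnam–Robinson–Matiyasevich theorem [19]: every recursively enumerable set of tuples of positive integers is a coordinate projection of the set of positive integer zeros of a polynomial with integer coefficients.

*Proof of Theorem 1.* The mixed phase is $\bigcup_K\{\lambda:\mathcal F_K<\mathcal F_1\}$. Each $\mathcal F_K$ is continuous in $\lambda$, so this set is open. For an explicit family, $\mathcal F_K$ is the minimum of a computable function over a compact cube. It is therefore computable uniformly in $K$ and $\lambda$, and the mixed phase is effectively open.

Conversely, let $\mathcal O$ be effectively open. By passing to smaller balls, we may assume that the enumerated balls have centers $(n_1,\dots,n_k)/n_0$ and radii $n_{k+1}/n_0$, with all the $n_i$ positive integers. Let $\Upsilon(n)$ be a polynomial, in these and further unknowns, whose positive integer zeros project onto the enumerated tuples. Set

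$$
\Theta(\lambda,n)=n_{k+1}^2\big(1-\Upsilon(n)^2\big)-\sum_{i=1}^k(n_0\lambda_i-n_i)^2 .
$$

For positive integers, $\Theta>0$ holds exactly when $\Upsilon(n)=0$ and $\lambda$ lies in the corresponding ball. So Theorem 2 gives an explicit family whose mixed phase is $\mathcal O$. Proposition 1, with (3) inside $\mathcal O$ and Theorem 2(i) outside, gives the stated behavior of $\operatorname{mix}(m)$.

It remains to make $L$ independent of $\mathcal O$ and to cover all open sets. We apply what we just proved to two fixed effectively open subsets of $[0,1]^{k+1}$, and then freeze the last parameter.

For (b), list the effectively open subsets of $[0,1]^k$ as $\mathcal O_1,\mathcal O_2,\dots$ according to their programs. Choose computably a sequence of disjoint rational open intervals $\mathcal J_j\ni1/j$. The set $\bigcup_j\mathcal O_j\times\mathcal J_j$ is effectively open, and its slice at $1/j$ is $\mathcal O_j$.

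For (a), list the rational balls as $\mathcal B_1,\mathcal B_2,\dots$, and consider the points $t=\sum_j2\varepsilon_j3^{-j}$ of the Cantor set, with $\varepsilon_j\in\{0,1\}$. We can compute a finite union $E_j$ of rational open intervals that contains such a point exactly when $\varepsilon_j=1$. The set $\bigcup_j\mathcal B_j\times E_j$ is effectively open. Its slice at $t$ is $\bigcup_{\varepsilon_j=1}\mathcal B_j$, and every open set has this form.

Adding uncoupled layers makes the two values of $L$ equal. ∎

*Proof of Corollary 1.* Chaitin's constant is the limit of a computable increasing sequence of rationals. So $[0,\lambda_c)$ is effectively open, which gives (a).

For (b), let $\mathcal O$ be the union of the intervals $\mathcal J_j$ over the halting machines, and use the family built from the corresponding $\Theta$.

A computable bound in (c) would, by Theorem 2(i), bound the size of a solution of $\Theta(1/j,n)>0$ whenever one exists. A finite search would then decide the halting problem. ∎

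## 5 Conclusions

At low load, an assembly with positive semidefinite couplings never improves on the single-pattern free energy. Once stronger repulsion is allowed, a fixed number of layers produces every phase diagram that continuity permits. With explicit couplings it produces every one that computability permits. Anderson's statement thus holds literally in this model: the equilibrium of each part is completely known, and no algorithm predicts the phase of the whole.

Corollary 1(c) also limits what can be learned by extrapolation. An assembly may remain pure up to an uncomputably large number of stored patterns and become mixed only afterwards.

The scope of these results should be kept in mind. The number of layers is very large, and we have not tried to reduce it. Our families are finely tuned, since their Mattis state is a highly degenerate critical point, and the gain $\mathcal F_1-\mathcal F_\infty$ can be extremely small. The need for many patterns, however, survives perturbation. Each $\mathcal F_K$ is Lipschitz in $g$, uniformly in $K$. Hence, with $L$ fixed and for every $K$, there is a nonempty open set of coupling matrices on which $\mathcal F_\infty<\mathcal F_K$.

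We make no claim about relaxation times or about extensive load, where the free energy of even a single network was determined only recently [20]. It remains open whether undecidability persists at extensive load, and how few layers it requires.

## Appendix A. Free energy at low load

We prove Proposition 1. Write $|m|_*=\sum_a|m^a|$.

*Lower bound.* Fix $K_0$ with $K_0\le K$ for large $N$, and let $f$ attain $\mathcal F_{K_0}$. Apply the Gibbs variational principle to independent spins with means $f_a(\xi_i^1,\dots,\xi_i^{K_0})$. By the law of large numbers, the entropy per site converges to $L\log2-\sum_a\mathbb E\,s(f_a)$, and the first $K_0$ magnetizations converge to those of $f$.

The remaining patterns are independent of these spins. So $\sum_{\mu>K_0}(m^a_\mu)^2$ has expectation at most $K/N\to0$. Thus $N^{-1}\log Z_N\ge L\log2-\mathcal F_{K_0}-o(1)$ in probability. We take $K_0=K$ if $K$ is fixed, and let $K_0\to\infty$ otherwise.

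*Upper bound.* With probability tending to one, the pattern matrix has norm at most $2\sqrt N$. Then all magnetizations lie in the set $\{|m^a|\le2\text{ for all }a\}$. On this set $\mathcal H/N$ is Lipschitz for $|\cdot|_*$, with a constant $C_g$ independent of $K$. Put $C_1=C_g+1$.

Let $\Gamma(x)=\mathbb E\log\cosh(x\cdot\xi)$, and let $\Gamma_N$ be the corresponding average over the $N$ sites. By symmetrization and contraction [21],

$$\sup_{|x|\le C_1}|\Gamma_N(x)-\Gamma(x)|$$

has expectation $O(\sqrt{K/N})$. Since $\log\cosh y=\max_{|t|\le1}(ty-s(t))$, the minimax theorem gives

$$
\max_{|x|\le C_1}\big[x\cdot m^a-\Gamma(x)\big]=\min_{f_a}\big[\mathbb E\,s(f_a)+C_1|m^a-\Pi f_a|\big].
$$

Cover the set of magnetizations by $(C/\eta')^{LK}=e^{o(N)}$ balls of $|\cdot|_*$-radius $\eta'$, centered in that set. Apply Chernoff's bound in each layer with the maximizing $x$. The ball centered at $m$ then contributes to $Z_N$ at most

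$$
2^{LN}\exp\Big(-N\min_f\big[F(f)+|m-\Pi f|_*\big]+2C_1\eta'N+o(N)\Big),
$$

uniformly over the balls. Letting $\eta'\to0$ gives the matching upper bound.

Taking $\eta'$ much smaller than $\eta$ also shows that the configurations with

$$\min_f\big[F(f)-\mathcal F+|m-\Pi f|_*\big]>\eta$$

have exponentially small Gibbs weight. Since $F\ge\mathcal F$, this is the second assertion. ∎

## Appendix B. Imitating a Gaussian with binary neurons

We prove Lemma 2. Write $D=2d+2$ and $t=\tanh y$, and let $\mathsf u$ be the uniform probability measure on $[-1,1]$. We have

$$
\frac{\Lambda'_\tau(y)}{1-\tau^2}=\frac t{1+\tau t},\qquad y=\int\frac{t}{1+\tau t}\,\mathsf u(d\tau), \tag{14}
$$

and

$$
\frac1{1+\tau t}=\sum_{j<2d}(-\tau t)^j+\frac{(\tau t)^{2d}}{1+\tau t}. \tag{15}
$$

*Part (a).* Divide $[-1,1]$ into $n$ equal cells. Let $\mathcal T$ be the set of midpoints and $\mathsf u_n$ the uniform measure on $\mathcal T$. Take $n$ to be a large odd multiple of $2d+1$. Then $\mathcal T$ contains the fixed set $\mathcal T_1$ of midpoints of $2d+1$ equal cells.

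We use two rational signed measures on $\mathcal T_1$. The first, $\mathsf c_n$, has the same moments of orders $0,\dots,2d$ as $\mathsf u-\mathsf u_n$. By the accuracy of the midpoint rule, its total variation is $O(n^{-2})$. The second, $\omega$, is the divided difference of order $2d$. It annihilates polynomials of lower degree, and

$$
\int\frac{\omega(d\tau)}{1+\tau t}=\frac{t^{2d}}{\prod_{\tau\in\mathcal T_1}(1+\tau t)}\ge2^{-2d-1}t^{2d}.
$$

Fix a rational $\eta>0$ such that $\eta\omega$ has total variation at most $1/2$, and set

$$\mathsf v=\mathsf u_n+\mathsf c_n-\frac\eta n\,\omega .$$

For large $n$, all its weights are positive rationals. Define $\nu_\tau=\mathsf v(\{\tau\})/(1-\tau^2)$.

For $|t|<1$, the function $\tau\mapsto\tau^{2d}/(1+\tau t)$ is convex on $[-1,1]$. Indeed, with $b=1+\tau t>0$, its second derivative is

$$2\tau^{2d-2}b^{-3}\big[(db-\tau t)^2+d(d-1)b^2\big].$$

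Its integral against $\mathsf u-\mathsf u_n$ is therefore nonnegative. Its integral against $\mathsf c_n$ is $O(n^{-2})$, uniformly in $t$. By (14) and (15), for $t\ne0$ and large $n$,

$$
\frac{R'(y)}{t}=\int\frac{(\mathsf u-\mathsf v)(d\tau)}{1+\tau t}\ge t^{2d}\Big(\frac{\eta\,2^{-2d-1}}n-O(n^{-2})\Big)\ge c\,t^{2d}.
$$

The same expression is $O(t^{2d})$ near zero. So $R$ is positive away from the origin and comparable to $y^D$ near it. Finally, $\frac12y^2-C|y|\le R(y)\le\frac12y^2$. These facts give (a).

*Part (b).* The derivative $jy^{j-1}$ is a power series in $t$ with rational coefficients and no constant term. By (14) and (15), we can match it through order $t^{2d}$ by prescribing the first $2d$ moments of a signed measure on $\mathcal T_1$. This Vandermonde system has a rational solution. Integrating in $y$ gives (b).

*Part (c).* Let $\omega'$ be the divided difference of order $2d+1$ on any $2d+2$ points of $\mathcal T$, and put $\gamma_\tau=\omega'(\{\tau\})/(1-\tau^2)$. By (14) and (15), $\sum\gamma_\tau\Lambda_\tau=O(y^D)$. The sum $\sum\gamma_\tau\psi(\tau)$ is the divided difference of

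$$
\operatorname{artanh}\tau-\frac\tau{1-\tau^2}=-\sum_{j\ge1}\frac{2j}{2j+1}\tau^{2j+1}.
$$

The derivative of order $2d+1$ of this function is strictly negative on $(-1,1)$. Hence the divided difference is nonzero. ∎

## Appendix C. Rigidity of a cold Hopfield layer

We prove Lemma 4. With $\phi(y)=s(y)-\beta_0y^2/2$, we have

$$
F_0(f_0)=\mathbb E\,\phi(f_0)+\frac{\beta_0}2\|f_0-\Pi f_0\|^2 .
$$

The function $-\phi'(y)=\beta_0y-\operatorname{artanh}y$ is concave on $[0,1)$ and vanishes at $0$ and $m_*$. For $m_*$ near $1$, its value at $m_*/2$ is at least $\beta_0m_*/4$. By concavity,

$$-\phi'(y)\ge\frac{\beta_0}2\min(y,m_*-y)\ \text{ on }[0,m_*],\qquad\phi'(y)\ge\frac{\beta_0}2(y-m_*)\ \text{ on }[m_*,1).$$

Integrating gives $\phi(y)-\phi(m_*)\ge\frac{\beta_0}8(|y|-m_*)^2$. With $u=\Pi f_0/m_*$, the triangle inequality then yields

$$
F_0(f_0)-F_0(m_*\xi^1)\ge\frac{\beta_0m_*^2}{16}\,\big\||u|-1\big\|^2 .
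$$

It remains to bound the distance from $u$ to the signed patterns, which follows the argument for the Friedgut–Kalai–Naor theorem [22]. We may assume $m_*\ge1/2$, so that $\|u\|\le2$. Hypercontractivity for polynomials of degree two [23] gives

$$\|u^2-1\|\le9\,\mathbb E|u^2-1|\le27\,\big\||u|-1\big\| .$$

Let $u_\mu$ be a coefficient of $u$ of largest modulus, and put $b^2=\|u\|^2-u_\mu^2$. Then

$$
\|u^2-1\|^2=(\|u\|^2-1)^2+2\sum_{\nu\ne\nu'}u_\nu^2u_{\nu'}^2\ge(\|u\|^2-1)^2+2\|u\|^2b^2 .
$$

The squared distance from $u$ to the nearest signed pattern is $(|u_\mu|-1)^2+b^2$. If $\|u\|^2\ge1/2$, it is at most

$$2(\|u\|^2-1)^2+2b^4+b^2\le2\|u^2-1\|^2 .$$

If $\|u\|^2<1/2$, it is at most $3/2\le6\|u^2-1\|^2$. Combining these bounds proves the lemma. ∎

## References

[1] P. W. Anderson, More is different, *Science* 177 (1972) 393.

[2] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze, F. Ricci-Tersenghi, Networks of Hebbian networks: more is different, arXiv:2501.16789.

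[3] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *PNAS* 79 (1982) 2554.

[4] E. Agliari, A. Alessandrelli, P. Duarte Mourão, A. Fachechi, Multi-channel pattern reconstruction through L-directional associative memories, arXiv:2503.06274.

[5] E. Agliari, A. Alessandrelli, A. Barra, A. Fachechi, Dense auto-hetero associative memories applied to noisy communication channels, arXiv:2609.32605.

[6] D. J. Amit, H. Gutfreund, H. Sompolinsky, Spin-glass models of neural networks, *Phys. Rev. A* 32 (1985) 1007.

[7] A. Bovier, V. Gayrard, P. Picco, Gibbs states of the Hopfield model in the regime of perfect memory, *Probab. Theory Relat. Fields* 100 (1994) 329.

[8] V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.

[9] M. Gu, C. Weedbrook, Á. Perales, M. A. Nielsen, More really is different, *Physica D* 238 (2009) 835.

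[10] T. S. Cubitt, D. Perez-Garcia, M. M. Wolf, Undecidability of the spectral gap, *Nature* 528 (2015) 207.

[11] J. Bausch, T. S. Cubitt, J. D. Watson, Uncomputability of phase diagrams, *Nat. Commun.* 12 (2021) 452.

[12] J. Bausch, T. S. Cubitt, A. Lucia, D. Perez-Garcia, M. M. Wolf, Size-driven quantum phase transitions, *PNAS* 115 (2018) 19.

[13] J. Purcell, Z. Li, T. Cubitt, Chaitin phase transition, preprint (2024).

[14] H. T. Siegelmann, E. D. Sontag, On the computational power of neural nets, *J. Comput. Syst. Sci.* 50 (1995) 132.

[15] H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, *J. Amer. Math. Soc.* 24 (2011) 547.

[16] G. Blekherman, A. Raymond, F. Wei, Undecidability of polynomial inequalities in weighted graph homomorphism densities, *Forum Math. Sigma* 12 (2024).

[17] J. Acevedo, G. Blekherman, S. Debus, C. Riener, The wonderful geometry of the Vandermonde map, preprint (2023).

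[18] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051.

[19] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press (1993).

[20] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

[21] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer (1991).

[22] E. Friedgut, G. Kalai, A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, *Adv. Appl. Math.* 29 (2002) 427.

[23] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).
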